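# Projective simulation converges for every discount factor, and the threshold for arbitrary GLIE policies is 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projective simulation is a model of learning agents with local update rules and a deliberation process suited to quantum walks. Boyajian, Clausen, Trenkwalder, Dunjko and Briegel proved that a version with first-visit glow learns an optimal policy in episodic Markov decision processes. They require a discount factor of at most 1/3 and a policy that is greedy in the limit with infinite exploration (GLIE). We show that the exact threshold for this statement is 1/2, for first-visit and for accumulating glow. We then show how to pass the threshold. With accumulating glow and the original linear policy of projective simulation, the agent converges almost surely for every discount factor below one, in every finite environment, with or without terminal states. It needs no counters, step sizes or exploration schedule. We also find the exact power law by which each suboptimal action disappears.

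## I. Introduction

Projective simulation (PS) describes a learning agent through a random walk on a weighted memory network [1, 2]. The model is of interest in quantum machine learning because the walk can be quantized, which shortens deliberation [3]. Its weights change by local rules that a physical device could carry out. It is therefore natural to ask when these rules lead to optimal behavior.

Boyajian et al. [4] gave an answer for episodic Markov decision processes (MDPs). Their agent uses first-visit glow, divides each weight by a visit counter, and follows any GLIE function of the resulting ratios. Their Theorem 2 states that this agent converges to an optimal policy if the discount factor satisfies $\gamma\le1/3$. They attribute the bound to their method of proof, and they leave accumulating glow open.

The closest later result is due to Delattre and Fournier [5]. They prove convergence of $\varepsilon$-greedy first-visit Monte Carlo control for $\gamma<1/2$. Their result does not cover every-visit updates, the value $\gamma=1/2$, or rates of convergence.

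In this work we first determine how far the theorem of [4] extends. It holds for $\gamma<1/2$ with either glow rule, and for $\gamma=1/2$ if every policy terminates. It is false for every $\gamma>1/2$, with either glow rule. A guarantee for larger discount factors must therefore use more about the policy than the GLIE property.

Our main result is such a guarantee. We combine accumulating glow with the policy of the original PS model, in which probabilities are proportional to the weights. For every $\gamma<1$ this agent explores sufficiently, its normalized weights converge to the optimal action values, and its policy converges to an optimal one. After $n$ visits to a state $s$ of positive value, action $a$ has probability of exact order $n^{-1+q_*(s,a)/v_*(s)}$.

Section II introduces MDPs and reviews related work, and Sec. III defines the agent. Section IV states the results and gives the core of the convergence proofs. The appendices discuss replacing glow, prove a lemma needed for the main result, and construct the counterexamples.

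## II. Markov decision processes

### A. Policy and discounted return

Let $\mathcal S$ be a finite set of non-terminal states, each with a finite nonempty set of actions. We call a state-action pair $e=(s,a)$ an *edge*. The time $t=0,1,\dots$ runs through all episodes.

At time $t$ the agent is in state $S_t$ and draws an action $A_t$ from its policy $\pi_t(\cdot|S_t)$. The policy is determined by the history $\mathcal F_t$, which includes $S_t$. The environment draws a reward $\lambda_{t+1}$ and a successor state from a fixed law that depends only on $e_t=(S_t,A_t)$. Rewards satisfy $|\lambda_{t+1}|\le R$.

If the successor is non-terminal, it becomes $S_{t+1}$, and we put $\zeta_{t+1}=1$. Otherwise $\zeta_{t+1}=0$, and $S_{t+1}$ is the initial state of a new episode. As in [4], initial states may be chosen by any rule. An MDP is *terminating* if every stationary policy reaches a terminal state almost surely from every state. In general we do not assume that terminal states exist.

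For $0\le\gamma<1$ the discounted return is
$$G_t=\sum_{k\ge0}\gamma^k\zeta_{t+1}\cdots\zeta_{t+k}\,\lambda_{t+k+1}.$$

### B. Value functions and optimal policy

Let $r(e)$ be the mean reward and $P(s'|e)$ the probability of the non-terminal successor $s'$. For $v:\mathcal S\to\mathbb R$ define
$$q[v](e)=r(e)+\gamma\sum_{s'\in\mathcal S}P(s'|e)v(s').$$
Then
$$\mathbb E\{\lambda_{t+1}+\gamma\zeta_{t+1}v(S_{t+1})\mid\mathcal F_t,A_t\}=q[v](e_t).\tag{1}$$

We use the following standard facts [6]. A stationary policy $\pi$, with transition matrix $P_\pi$ and mean rewards $r_\pi$, has value $v_\pi=(I-\gamma P_\pi)^{-1}r_\pi$. With $q_\pi=q[v_\pi]$,
$$v_\pi(s)=\sum_a\pi(a|s)q_\pi(s,a).\tag{2}$$
The optimal value $v_*$ is the unique solution of $v(s)=\max_aq[v](s,a)$, and we write $q_*=q[v_*]$. An action is *optimal* if $q_*(s,a)=v_*(s)$. A stationary policy is optimal exactly when it uses only optimal actions.

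### C. Monte Carlo control

Monte Carlo control estimates action values by averaging observed returns and acts almost greedily on the estimates [7]. Convergence for all discount factors is known under synchronous or uniform updating [8], under updating that is uniform within each state [9], and in feed-forward environments [10].

Several variants are known to fail. There are counterexamples with freely chosen learning rates and starting pairs [5, 11], with nonuniform updates of state values [12], and with exploring starts [13]. In the examples of the present paper the estimates are sample averages, and the agent's own GLIE policy selects every action.

## III. Projective simulation

The agent stores a weight $h(e)$ and a glow value $g(e)$ on each edge. As in [4], the weights are not damped and the glow parameter is $\eta=1-\gamma$.

Let $\chi_t(e)\in\{0,1\}$ indicate whether a visit to $e$ is counted at time $t$. With *accumulating glow*, $\chi_t(e)=1$ whenever $e_t=e$. With *first-visit glow*, this happens only at the first occurrence of $e$ in the current episode. Starting from $g_0^-=0$ and $N_0=0$, the updates are
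$$\begin{aligned}
g_t&=g_t^-+\chi_t,& g^-_{t+1}&=\gamma\zeta_{t+1}g_t,\\
h_{t+1}&=h_t+\lambda_{t+1}g_t,& N_{t+1}&=N_t+\chi_t .
\end{aligned}\tag{3}$$
Thus $g_t^-$ is the glow left by earlier steps. The normalized weights are $\tilde h_t=h_t/(N_t+1)$.

Each counted visit leaves a glow that decays at least geometrically. Hence
$$\sum_eg_t(e)\le\frac1{1-\gamma},\qquad
\sum_{u<t}g_u^-(e)=\sum_{u<t}g_u(e)-N_t(e)\le\frac{\gamma}{1-\gamma}N_t(e).\tag{4}$$
In particular, $\tilde h_t$ is bounded.

We consider two kinds of policy. A policy is *GLIE* [14] if, almost surely, $N_t(e)\to\infty$ for every edge and
$$\max_a\tilde h_t(s,a)-\sum_a\pi_t(a|s)\tilde h_t(s,a)\to0\quad\text{for every }s.\tag{5}$$
Condition (5) is the form of greediness used in the proof in [4]. It holds for softmax policies with diverging inverse temperature and for $\varepsilon$-greedy policies with $\varepsilon\to0$.

The *linear policy* [1, 2] is
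$$\pi_t(a|s)=\frac{h_t(s,a)}{W_t(s)},\qquad W_t(s)=\sum_bh_t(s,b).\tag{6}$$
An agent using (6) does not need the counters $N$. They then serve only in the analysis.

## IV. Convergence of PS in discounted MDPs

### A. Convergence to the optimal policy

The proofs rely on three standard martingale results [15, Ch. 4].

**Theorem 1.** *The following hold with probability one.*

1. *A bounded submartingale converges.*
2. *Let $M_t$ be a square-integrable martingale, and let $\langle M\rangle_t$ be the sum of the conditional variances of its first $t$ increments. Then $M_t=O((1+\langle M\rangle_t)^{1/2+\epsilon})$ for every $\epsilon>0$.*
3. *If uniformly bounded random variables $U_t$ tend to zero almost surely, then $\mathbb E\{U_t|\mathcal F_t\}\to0$. The $U_t$ need not be adapted.*

We often use a consequence of part 2. Suppose $X_t$ counts how many of the events $B_u\in\mathcal F_{u+1}$, $u<t$, occur, and put $K_t=\sum_{u<t}\Pr(B_u|\mathcal F_u)$. Then
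$$X_t=K_t+O((1+K_t)^{1/2+\epsilon}).\tag{7}$$
Constants in almost sure asymptotic bounds may be random.

Our first two results give the threshold for arbitrary GLIE policies.

**Theorem 2.** *Consider a finite MDP and the updates (3), with first-visit or accumulating glow. Suppose that*

1. *rewards are bounded,*
2. *$\gamma<1/2$, or $\gamma=1/2$ and the MDP is terminating,*
3. *the policy is GLIE.*

*Then, with probability one, $\tilde h_t\to q_*$ and $\pi_t(a|s)\to0$ for every suboptimal action.*

**Theorem 3.** *Let $1/2<\gamma<1$. Theorem 2 fails at this discount factor, even for GLIE policies that depend only on the current $\tilde h$-values and the episode index.*

1. *For first-visit glow and any $\epsilon>0$, there is an example in a terminating MDP with one non-terminal state. With probability at least $1-\epsilon$, the policy gives suboptimal actions a probability bounded away from zero at all times.*
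2. *For both glow rules there is a deterministic episodic example, with a prescribed sequence of initial states, in which every episode contains a suboptimal action.*

For the main result, let $n_t(s)$ be the number of visits to $s$ before time $t$. Let $\mathcal S_\infty$ be the set of states visited infinitely often. For nonnegative rewards define
$$\rho(s,a)=\frac{q_*(s,a)}{v_*(s)}\in[0,1],$$
with $\rho(s,a)=1$ if $v_*(s)=0$. Let $\bar\rho<1$ be the largest value of $\rho$ on a suboptimal edge, or $0$ if there is no such edge.

**Theorem 4.** *Consider any finite MDP and any discount factor $0\le\gamma<1$. Suppose that*

1. *rewards are bounded and nonnegative,*
2. *the initial weights are positive,*
3. *the agent uses accumulating glow and the linear policy (6).*

*Then, with probability one, the following hold for every $s\in\mathcal S_\infty$ and every action $a$.*

*(i) The edge $(s,a)$ is used infinitely often, and each of its possible non-terminal successors belongs to $\mathcal S_\infty$.*

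*(ii) For every $0<\delta<\min\{1/2,1-\bar\rho\}$,*
$$\tilde h_t(s,a)=q_*(s,a)+O(N_t(s,a)^{-\delta}).$$

*(iii) There is a random constant $0<c(s,a)<\infty$ such that*
$$\pi_t(a|s)\sim c(s,a)\,n_t(s)^{\rho(s,a)-1}.$$

By (iii), the policy on $\mathcal S_\infty$ converges to a limit whose support is exactly the set of optimal actions. By (7), the number of suboptimal decisions in the first $t$ steps is $O(t^{\bar\rho}+\ln t)$. The GLIE property on $\mathcal S_\infty$ is now a conclusion.

Rule (6) is known in game theory as Erev–Roth reinforcement [16]. Its convergence to optimal actions is known for repeated one-step decisions [17] and for finite game trees with perfect information [18]. In Theorem 4, by contrast, states may recur, the value of an edge depends on the policy being learned, and that policy changes while a return is being collected.

### B. Environments without terminal states, and negative rewards

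Theorem 4 applies directly to a single infinite run without episodes. If every non-terminal state can be reached from every other, (i) gives $\mathcal S_\infty=\mathcal S$. If a terminal state can be reached from every state, (i) and (7) show that infinitely many episodes occur. With a fixed initial distribution, $\mathcal S_\infty$ then consists of all reachable states.

The sign condition on the rewards loses no generality. The agent can replace each reward by
$$\lambda_{t+1}+R+(1-\zeta_{t+1})\frac{\gamma R}{1-\gamma}\ \ge\ 0 .$$
This adds exactly $R/(1-\gamma)$ to every return and leaves the optimal actions unchanged.

If no edge can occur twice in an episode, accumulating glow coincides with the replacing glow of standard PS [2]. Theorem 4 then covers the standard undamped agent. Appendix A shows that the theorem does not extend to replacing glow in general.

### C. Proof of Theorem 2

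Both convergence proofs use one representation of the weights. For $v:\mathcal S\to\mathbb R$ put
$$b_u[v]=\sum_a\pi_u(a|S_u)\,q[v](S_u,a)-v(S_u).$$

**Lemma 1.** *For either glow rule and arbitrary policies, the following holds almost surely, simultaneously for all $v$, all edges $e$ and all $\epsilon>0$:*
$$h_t(e)=N_t(e)\,q[v](e)+\sum_{u<t}g_u^-(e)\,b_u[v]+O\big((1+N_t(e))^{1/2+\epsilon}\big).\tag{8}$$

*Proof.* Fix $v$ and $e$, and define
$$\begin{aligned}
\xi_{u+1}&=\lambda_{u+1}+\gamma\zeta_{u+1}v(S_{u+1})-q[v](e_u),\\
\xi'_u&=q[v](e_u)-\sum_a\pi_u(a|S_u)q[v](S_u,a).
\end{aligned}$$
By (3), the quantity $Z_u=h_u(e)+g_u^-(e)v(S_u)$ satisfies
$$Z_{u+1}-Z_u=\chi_u(e)q[v](e)+g_u^-(e)b_u[v]+g_u^-(e)\xi'_u+g_u(e)\xi_{u+1}.$$

Sum over $u<t$. The third terms form a martingale for $\mathcal F_t$. By (1), the fourth terms form a martingale for $\sigma(\mathcal F_t,A_t)$. By (4), both have $\langle M\rangle_t\le CN_t(e)$. Since $Z_t-h_t(e)$ is bounded, Theorem 1(2) gives (8).

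The remainder in (8) is affine in $v$. It therefore suffices to discard the null sets belonging to $v=0$, to the vectors of a basis, and to rational $\epsilon$. ∎

Put $\Delta_u=-b_u[v_*]\ge0$. This is the expected loss of the decision at time $u$. Under a GLIE policy, Lemma 1 gives
$$q_*(e)-\tilde h_t(e)=\frac1{N_t(e)}\sum_{u<t}g_u^-(e)\Delta_u+o(1).\tag{9}$$
Thus $\tilde h_t\le q_*+o(1)$. The idea of using this one-sided bound to pass from $1/3$ to $1/2$ is due to [5].

Let $\Lambda=\max_e\limsup_t[q_*(e)-\tilde h_t(e)]$, which is finite and nonnegative. By (5), for every $s$,
$$\sum_a\pi_t(a|s)q_*(s,a)\ \ge\ \max_a\tilde h_t(s,a)-o(1)\ \ge\ v_*(s)-\Lambda-o(1).\tag{10}$$
Hence $\limsup_u\Delta_u\le\Lambda$. Equation (9) then gives $\Lambda\le\kappa\Lambda$, where
$$\kappa=\max_e\limsup_t\frac1{N_t(e)}\sum_{u<t}g_u^-(e).$$
If $\gamma<1/2$, then (4) gives $\kappa\le\gamma/(1-\gamma)<1$.

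Now let $\gamma=1/2$ in a terminating MDP. Apply Lemma 1 to the same trajectory and filtration, with every reward replaced by $1$. Take for $v$ the optimal value of this auxiliary problem, so that $b_u[v]\le0$. If $q^\circ_*$ denotes its optimal action values, we obtain
$$\sum_{u<t}g_u(e)\le(q_*^\circ(e)+o(1))N_t(e).$$
These values are attained by a stationary policy. That policy terminates, so $q_*^\circ(e)<\sum_{k\ge0}2^{-k}=2$. The identity in (4) again gives $\kappa<1$.

In both cases $\Lambda=0$, so $\tilde h_t\to q_*$. By (10), the probability of each suboptimal action tends to zero. ∎

### D. Proof of Theorem 4

Write $v_t=v_{\pi_t}$ and $q_t=q[v_t]$. These are the values the agent would obtain by keeping its current policy forever. The following lemma, proved in Appendix B, takes the place of a contraction estimate.

**Lemma 2.** *Under the assumptions of Theorem 4, $v_t$ converges almost surely.*

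Call the limit $v_\infty$ and put $q_\infty=q[v_\infty]$. From now on we work on the event of probability one on which both lemmas and the required instances of (7) hold.

**Exploration.** By (4), $W_t(s)\le W_0(s)+Rn_t(s)/(1-\gamma)$. Weights never decrease, so $\pi_t(a|s)\ge c/(1+n_t(s))$ for some $c>0$.

Fix $s\in\mathcal S_\infty$ and an action $a$. Let $p_n$ be the probability that the policy assigns to $a$ at the $(n+1)$-th visit to $s$, and put $K_n=\sum_{j<n}p_j$. Then $K_n\to\infty$. Writing $n=n_t(s)$, we obtain from (7) that
$$N_t(s,a)=K_n+O(K_n^{1/2+\epsilon}).\tag{11}$$
Applying (7) also to the transitions from $(s,a)$ to each possible successor proves (i).

**Optimality of the limit.** By (2), $b_u[v_u]=0$, and hence $b_u[v_\infty]\to0$. Lemma 1 holds for all $v$ at once, so it applies to the random vector $v_\infty$. Together with (4) and (11), it yields
$$h_t(s,a)=(q_\infty(s,a)+o(1))K_n.\tag{12}$$
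By (2), $\sum_a\pi_t(a|s)q_\infty(s,a)\to v_\infty(s)$. Summing (12) over actions and averaging over the visits to $s$ therefore gives
$$W_t(s)=(v_\infty(s)+o(1))\,n.\tag{13}$$

Suppose that $q_\infty(s,a)>v_\infty(s)$. By (6), (12) and (13), there is a $c>0$ such that
$$K_{n+1}-K_n=p_n\ge(1+c)K_n/n$$
for all large $n$. This also holds if $v_\infty(s)=0$. It forces $K_n$ to grow at least like $n^{1+c}$, which contradicts $K_n\le n$.

Thus $\max_aq_\infty(s,a)\le v_\infty(s)$. The reverse inequality follows from (2). By (i), the set $\mathcal S_\infty$ is closed under non-terminal transitions. Uniqueness for the optimality equation on this set gives $v_\infty=v_*$ and $q_\infty=q_*$ there.

**Rate for the normalized weights.** If $v_*(s)>0$, then (12) and (13) give $p_n=(\rho+o(1))K_n/n$, where $\rho=\rho(s,a)$. Consequently
$$K_n=n^{\rho+o(1)},\qquad p_n\le n^{\rho-1+o(1)}.\tag{14}$$
If $v_*(s)=0$, every action at $s$ is optimal. Moreover, only finitely many steps are spent outside $\mathcal S_\infty$. For $\delta$ as in (ii) it follows that, for all $u$,
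$$\Delta_u\le C(1+n_u(S_u))^{-\delta}.$$

Let $e=(s,a)$ and $N=N_t(e)$. Split the sum $\sum_{u<t}g_u^-(e)\Delta_u$ according to whether $n_u(S_u)\le N$.

- For each state, each value of $n_u(S_u)$ occurs at most once. Since the glow is bounded, the terms with $n_u(S_u)\le N$ contribute $O(\sum_{j\le N}(1+j)^{-\delta})=O(N^{1-\delta})$.
- The other terms contribute at most $CN^{-\delta}\sum_{u<t}g_u^-(e)$. This is $O(N^{1-\delta})$ by (4).

Lemma 1 with $v=v_*$ now gives
$$h_t(e)=q_*(e)N+O(N^{1-\delta}),\tag{15}$$
which proves (ii).

**Rate for the policy.** By (11) and (14), suboptimal actions at $s$ have been used $O(n^{1-\delta})$ times. Summing (15) over actions gives
$$W_t(s)=v_*(s)n+O(n^{1-\delta}).\tag{16}$$

Suppose first that $q_*(s,a)>0$. Equations (11), (15) and (16) give
$$p_n=\rho\,\frac{K_n}{n}\big(1+O(K_n^{-\delta})\big).$$
By (14), $K_n\ge n^{\rho/2}$ for large $n$. Therefore
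$$\ln K_{n+1}-\ln K_n=\frac\rho n+O(n^{-1-\delta\rho/2}).$$
The errors are summable, so $K_n/n^\rho$ has a finite positive limit. Since $\pi_t(a|s)\sim\rho K_n/n$, this proves (iii) for such edges.

Suppose now that $q_*(s,a)=0$. The immediate reward is then zero almost surely. If $\gamma>0$, every possible non-terminal successor has optimal value zero, so the rest of the episode is unrewarded as well. Thus no reward arrives while the edge glows, and $h_t(s,a)=h_0(s,a)$ for all $t$.

If $v_*(s)>0$, then (16) gives $\pi_t(a|s)\sim h_0(s,a)/(v_*(s)n)$. If $v_*(s)=0$, all weights at $s$ stay constant, and so does $\pi_t(a|s)>0$. Both cases agree with (iii). ∎

## V. Conclusion

The convergence guarantee for PS with an arbitrary GLIE policy has its threshold at $\gamma=1/2$. The restriction on the discount factor in [4] can thus be relaxed but not removed. It disappears when the agent uses accumulating glow and the linear policy. That agent converges in every finite discounted MDP, at rates determined by the optimal values.

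The counterexamples exploit the freedom of a GLIE policy to choose among actions with nearly equal estimates. They do not decide what the plain softmax or $\varepsilon$-greedy policy does for $\gamma>1/2$. We also have not treated arbitrary GLIE policies at exactly $\gamma=1/2$ in non-terminating MDPs.

## Appendix A: Choice of glow update

Replacing glow resets the glow of a visited edge to one. With this rule, Theorem 4 fails for every $0<\gamma<1$.

Take one state without termination. Action $0$ pays $1$ and action $1$ pays $r$, where $1-\gamma<r<1$. Put $K_t=\sum_{u<t}\pi_u(1)$. As in Sec. IV D, $K_t\to\infty$, and action $1$ is used $(1+o(1))K_t$ times.

Consider the event that $\pi_t(1)\to0$. On it $K_t=o(t)$, and hence $W_t\le t+o(t)$. By (7), all but $o(K_t)$ uses of action $1$ are followed by action $0$. Each such use adds at least $r+\gamma$ to $h(1)$. Thus
$$K_{t+1}-K_t\ge(r+\gamma-o(1))K_t/t.$$
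Since $r+\gamma>1$, this contradicts $K_t\le t$. The event therefore has probability zero.

## Appendix B: Mathematical details of the convergence proof

We prove Lemma 2 by showing that each value $v_t(s_0)$ is a submartingale up to controlled errors. Proving convergence of the values first and excluding a positive advantage afterwards is a strategy familiar from policy gradient methods [19]. Here a correction term is needed for the rewards that glowing edges have yet to receive. It is of the kind used for Markov noise in stochastic approximation [20]. In this appendix, $C$ denotes deterministic constants.

### 1. Derivatives of the value

Fix $s_0$. For positive weights $h$ let $f(h)=v_\pi(s_0)$, where $\pi$ is the linear policy of $h$. We have
$$\frac{\partial\pi(b|s)}{\partial h(s,a)}=\frac{\mathbf 1_{a=b}-\pi(b|s)}{W(s)}.$$
Differentiating (2) gives
$$\frac{\partial f}{\partial h(s,a)}=\frac{\mu_\pi(s)}{W(s)}\,[q_\pi(s,a)-v_\pi(s)],\qquad
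\mu_\pi(s)=(I-\gamma P_\pi)^{-1}(s_0,s)\ge0.\tag{B1}$$
The functions $\mu_\pi,q_\pi,v_\pi$ are smooth on the compact set of policies. Hence
$$\left|\frac{\partial f}{\partial h(s,a)}\right|\le\frac C{W(s)},\qquad
\left|\frac{\partial^2f}{\partial h(s,a)\,\partial h(s',a')}\right|\le\frac C{W(s)W(s')}.$$

Put $\varphi_t=\nabla f(h_t)$, $g_t(s)=\sum_ag_t(s,a)$, and
$$x_t=\sum_s\frac{g_t(s)}{W_t(s)}\le C.$$
Along the segment from $h_t$ to $h_{t+1}=h_t+\lambda_{t+1}g_t$ we have $W(s)\ge W_t(s)$. Write $\langle\cdot,\cdot\rangle$ for the scalar product over edges. The derivative bounds, which hold for every $s_0$, give
$$\begin{aligned}
|\langle g_t,\varphi_t\rangle|&\le Cx_t,\\
\|v_{t+1}-v_t\|_\infty&\le C\lambda_{t+1}x_t,\\
|\langle g_t,\varphi_{t+1}-\varphi_t\rangle|&\le C\lambda_{t+1}x_t^2,\\
|f(h_{t+1})-f(h_t)-\lambda_{t+1}\langle g_t,\varphi_t\rangle|&\le C\lambda_{t+1}x_t^2.
\end{aligned}\tag{B2}$$
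The last line uses $\lambda_{t+1}^2\le R\lambda_{t+1}$.

The second-order errors are summable. By Cauchy–Schwarz and (4), $x_t^2\le C\sum_sg_t(s)/W_t(s)^2$. Also $\lambda_{t+1}g_t(s)=W_{t+1}(s)-W_t(s)$ and $W_{t+1}(s)\le CW_t(s)$. Therefore
$$\sum_t\lambda_{t+1}x_t^2\le C\sum_s\sum_t\left(\frac1{W_t(s)}-\frac1{W_{t+1}(s)}\right)\le C.\tag{B3}$$

### 2. A submartingale

Define the bounded process
$$Y_t=f(h_t)+\langle g_t^-,\varphi_t\rangle\,v_t(S_t).$$
Using $g^-_{t+1}=\gamma\zeta_{t+1}g_t$ and (B2), we find
$$Y_{t+1}-Y_t=\langle g_t,\varphi_t\rangle\big[\lambda_{t+1}+\gamma\zeta_{t+1}v_t(S_{t+1})\big]-\langle g_t^-,\varphi_t\rangle v_t(S_t)+\omega_{t+1},$$
where $|\omega_{t+1}|\le C\lambda_{t+1}x_t^2$.

By (1), the square bracket has mean $q_t(e_t)$ given $\mathcal F_t$ and $A_t$. For accumulating glow,
$$\langle g_t,\varphi_t\rangle=\langle g_t^-,\varphi_t\rangle+\varphi_t(e_t).$$
When we average over $A_t$, the two terms containing $g_t^-$ cancel by (2). Using (B1), we are left with
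$$\begin{aligned}
\mathbb E\{Y_{t+1}-Y_t-\omega_{t+1}|\mathcal F_t\}
&=\sum_a\pi_t(a|S_t)\varphi_t(S_t,a)q_t(S_t,a)\\
&=\frac{\mu_{\pi_t}(S_t)}{W_t(S_t)}\sum_a\pi_t(a|S_t)\,[q_t(S_t,a)-v_t(S_t)]^2\ \ge0 .
\end{aligned}$$
By (B3), $\sum_t|\omega_t|\le C$. Thus $Y_t-\sum_{u=1}^t\omega_u$ is a bounded submartingale. By Theorem 1(1) it converges almost surely, and so does $Y_t$.

### 3. The correction vanishes

Equations (1), (2) and (B2) give
$$v_t(S_t)\le\mathbb E\{C\lambda_{t+1}+\gamma\zeta_{t+1}v_{t+1}(S_{t+1})\mid\mathcal F_t\}.$$
Iterating yields $0\le v_t(S_t)\le C\,\mathbb E\{G_t|\mathcal F_t\}$. With $g_t^-(s)=\sum_ag_t^-(s,a)$, it follows that
$$|Y_t-f(h_t)|\le C\,\mathbb E\{U_t|\mathcal F_t\},\qquad U_t=\sum_s\frac{g_t^-(s)G_t}{W_t(s)}.$$

The $U_t$ are uniformly bounded, and we claim that each summand tends to zero. If $W_t(s)\to\infty$, this holds because the numerator is bounded. Otherwise $W_t(s)$ has a finite limit $W_\infty(s)$. The glow $g_t^-(s)$ alone will add $g_t^-(s)G_t$ to the weights at $s$, so
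$$g_t^-(s)G_t\le W_\infty(s)-W_t(s)\to0.$$

Theorem 1(3) now gives $Y_t-f(h_t)\to0$. Hence $v_t(s_0)=f(h_t)$ converges almost surely. Since $s_0$ was arbitrary, Lemma 2 follows. ∎

## Appendix C: GLIE policies that fail above one half

We prove Theorem 3. Fix $1/2<\gamma<1$ and take $h_0=0$.

### 1. One state and first-visit glow

The actions are $0,1,\dots,J^2$, with $J$ chosen below. Action $0$ pays $1$ and all others pay $0$. After each step the episode ends with probability $p>0$. Only action $0$ is optimal.

Suppose a fixed distribution $w$ on actions is used during an episode. Action $a$ occurs in that episode with probability
$$\psi(w_a)=\frac{w_a}{p+(1-p)w_a}.$$
Given that it occurs, the mean return from its first occurrence is $r(a)+\Gamma w_0$, where $\Gamma=\sum_{k\ge1}\gamma^k(1-p)^k$.

Let the episodes cycle through a fixed finite list of distributions, in which every action has positive probability at least once. The cycles are independent and identically distributed. By the strong law of large numbers,
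$$\tilde h_t(a)\to\ell(a)=r(a)+\Gamma\,\frac{\sum_w\psi(w_a)w_0}{\sum_w\psi(w_a)},$$
where the sums run over the list. We now find a list for which all these limits agree.

Start with the following list:

- $J$ copies of the distribution that gives probability $\sqrt p$ to each action $i\ge1$ and the rest to action $0$;
- for each $i\ge1$, the distribution that gives probability $\sqrt p$ to action $0$ and the rest to action $i$.

As $p\to0$ we have $\psi(\sqrt p)\to1$ and $\Gamma\to\Gamma_0=\gamma/(1-\gamma)>1$. Hence
$$\ell(0)\to1+\frac{\Gamma_0}{J+1},\qquad \ell(i)\to\frac{\Gamma_0J}{J+1}\quad(i\ge1).$$
Choose $J$ large and then $p$ small, so that $\ell(0)<\ell(1)$.

Next move every distribution in the list linearly toward the uniform distribution, using a common parameter. By symmetry, the $\ell(i)$ with $i\ge1$ remain equal. The difference $\ell(0)-\ell(1)$ varies continuously and equals $1$ at the uniform endpoint. It therefore vanishes at some interior parameter value.

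Fix the list at that value. All its probabilities are at least some $w_{\min}>0$. Let $w^{(m)}$ be the distribution it prescribes in episode $m$.

Under this schedule, the bounded spread $\max_a\tilde h_t(a)-\min_a\tilde h_t(a)$ tends to zero almost surely. By Egorov's theorem there are deterministic numbers $\tau_m\to0$ with the following property. With probability at least $1-\epsilon$, the spread is at most $\tau_m$ throughout episode $m$, for every $m$.

Define the actual policy in episode $m$ by
$$\pi(a)\propto w^{(m)}_a\exp\Big(-\beta_m\big[\max_b\tilde h(b)-\tilde h(a)-\tau_m\big]_+\Big),\qquad\beta_m=\ln\ln(m+2).$$
The normalizing sum lies in $[w_{\min},1]$. Since $xe^{-\beta x}\le1/\beta$, the left side of (5) is at most $\tau_m+1/(w_{\min}\beta_m)$, for every table $\tilde h$.

At the first step of episode $m$, each action has probability at least $w_{\min}[\ln(m+2)]^{-C}$. These bounds have a divergent sum, so exploration is infinite by (7). The policy is therefore GLIE.

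This policy equals $w^{(m)}$ whenever the spread is at most $\tau_m$. Couple it with the fixed schedule by using the same randomness. With probability at least $1-\epsilon$ the two runs agree forever. On that event every suboptimal action always has probability at least $w_{\min}$. This proves part 1.

### 2. A deterministic example for both glow rules

We use costs, which are negatives of rewards, and write $\hat c=-\tilde h$. A *sample* of an edge is the discounted cost from one use of that edge to the end of the episode. Between episodes, $\hat c(e)$ is the sum of the samples of $e$ divided by $N(e)+1$.

**The environment.** For an integer $k$ put $z=\gamma^{k+1}$. For $1\le j\le k$ define
$$L_j=\gamma^jz,\qquad D_j=(2\gamma)^{j-1}\gamma(1-z),\qquad H_j=L_j+D_j .$$
Since $2\gamma>1$, we can fix $k$ such that $\gamma H_k>1$. Put $c_1=D_1$ and $c_j=\gamma D_{j-1}$ for $j\ge2$. Finally, put $\theta_j=L_j+c_j$. These definitions give
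$$\theta_1=H_1=\gamma,\qquad L_j\le\gamma^j\le\theta_j\le H_j,$$
and, for $j\ge2$,
$$\theta_j=\gamma H_{j-1},\qquad H_j=c_j+\gamma H_{j-1}.$$

The states form a ring. For $i\in\mathbb Z_3$ there is a gate $T_i$ and a chain $X_{i,k},\dots,X_{i,1}$. We write $X_{i,0}=T_i$.

- At $T_i$, the action *exit* costs $1$ and ends the episode. The action *pass* costs $0$ and leads to $X_{i-1,k}$.
- At $X_{i,j}$ with $j\ge1$, the action *free* costs $0$ and the action *toll* costs $c_j$. Both lead to $X_{i,j-1}$.

Circling forever costs nothing, so exits and tolls are suboptimal. Episodic MDPs whose optimal policy avoids termination are explicitly admitted in [4].

**The schedule.** In round $n=1,2,\dots$ let $i=-n\bmod3$. The *tail* is the path that passes at $T_i$, takes free actions up to $T_{i-1}$, and exits there. Its discounted cost is $z$. From $X_{i,j}$, free actions followed by the tail cost $L_j$, and tolls followed by the tail cost $H_j$.

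The round uses the following types of episode.

| Type | Start | Actions | Discounted cost |
|---|---|---|---|
| $\mathrm a_1$ | $X_{i,1}$ | free, then exit at $T_i$ | $\theta_1$ |
| $\mathrm a_j$, $j\ge2$ | $X_{i,j}$ | free, then tolls up to $T_i$, then the tail | $\theta_j$ |
| $\mathrm b_j$ | $X_{i,j}$ | toll, then free actions up to $T_i$, then the tail | $\theta_j$ |
| $\mathrm c$ | $T_{i+1}$ | pass, then tolls up to $T_i$, then the tail | $\gamma H_k$ |

They are played in blocks, in the order $\mathrm a_1,\mathrm b_1,\dots,\mathrm a_k,\mathrm b_k,\mathrm c$.

Block $\mathrm c$ has the least length $M_{\mathrm c}\ge0$ after which $\hat c(T_{i+1},\text{pass})\ge1$. This length is finite because $\gamma H_k>1$. It is determined at the start of the round, since no other block of the round uses that edge.

Let $B$ be $1+M_{\mathrm c}$ plus the number of episodes in earlier rounds. Blocks $\mathrm a_j$ and $\mathrm b_j$ each have length
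$$M_j=B(n+1)^{k+1-j}.$$
Then
$$B+2\sum_{j'>j}M_{j'}\le 3M_j/n.\tag{C1}$$

Every edge is used infinitely often. No state occurs twice in an episode. Hence the two glow rules agree, and all earlier samples at a state are complete whenever a decision is made there.

**The scheduled actions are greedy in the limit.** Define the *deficit* of an action as its $\hat c$-value minus the smallest $\hat c$-value at its state. We show that the deficits of the scheduled actions tend to zero.

*Free.* Every sample of a free edge at position $j$ equals $L_j$, $\gamma^j$ or $\theta_j$, so its estimate is at most $\theta_j$. Every sample of the corresponding toll equals $\theta_j$ or $H_j$, so its estimate is at least $\theta_j-o(1)$. The deficit of the free action thus tends to zero.

*Toll.* The toll at $X_{i,j}$ is used only in rounds with index $i$, and only after block $\mathrm a_j$. By (C1), from the end of that block to the end of round $n$, all but a fraction $O(1/n)$ of the free samples at this state equal $\theta_j$. So $\hat c(X_{i,j},\text{free})=\theta_j+O(1/n)$ whenever the toll is used.

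Likewise, from the end of block $\mathrm b_j$ to the end of the round, all but a fraction $O(1/n)$ of the toll samples equal $\theta_j$. This remains true through block $\mathrm b_j$ of round $n+3$, because every toll sample added in between equals $\theta_j$. For $n\ge4$ we therefore have $\hat c(X_{i,j},\text{toll})\le\theta_j+O(1/n)$ whenever the toll is used. Its deficit is $O(1/n)$.

*Pass.* A sample of a pass edge equals $z<1$ or $\gamma H_k$. The latter value is added only when the current estimate is below $1$. The sum of the samples therefore never exceeds $N+1$ by more than $\gamma H_k-1$, and so $\hat c(\text{pass})\le1+o(1)$. Since $\hat c(\text{exit})\to1$, the deficit of pass tends to zero.

*Exit.* Let $n\ge3$. Round $n-1$ ended with $\hat c(T_{i-1},\text{pass})\ge1$, and round $n$ does not use that edge. Round $n-2$ ended with $\hat c(T_i,\text{pass})\ge1$, and that edge is not used again until block $\mathrm a_1$ of round $n$ is over. Since $\hat c(\text{exit})<1$ always, every scheduled exit in round $n$ has deficit zero.

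**The policy.** Let $\tau_m$ be the largest deficit of a scheduled action in episode $m$. We have shown that this deterministic sequence tends to zero.

In episode $m$, let the policy take the scheduled action if its deficit is at most $\tau_m$. In all other cases, including states off the scheduled path, let it take an action that maximizes $\tilde h$.

This rule satisfies (5) uniformly over all tables $\tilde h$. With the prescribed initial states, the agent follows the schedule by induction, so it uses every edge infinitely often. The policy is therefore GLIE, and every episode ends with a suboptimal exit. This proves part 2. ∎
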